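# Typical Collusion: Counting the Equilibria of Q-learning Algorithms with Many Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the strict equilibria available to two Q-learning algorithms that remember last period's prices. The firms sell differentiated substitutes, are patient, explore rarely, and choose from a fine grid of $m$ prices that starts at marginal cost. There are then $m^{m^2}e^{-O(m^2)}$ equilibria. Among the forgiving ones, in which average profit hardly depends on past prices, all but an exponentially small fraction are nearly Pareto efficient for the firms. In a symmetric market, almost all symmetric forgiving equilibria yield nearly the monopoly profit. Algorithms that redraw their strategies at random until they reach a forgiving equilibrium form a nearly efficient cartel with probability tending to one, but need at least of the order of $m^{m^2}$ rounds.

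*JEL-codes:* C73, D43, L13, L41. *Keywords:* collusion, Q-learning, repeated games, equilibrium selection

## 1 Introduction

Competition authorities worry that pricing software may form cartels that nobody agreed to. Much of the worry goes back to Calvano et al. (2020), whose simulated Q-learning algorithms choose among fifteen prices and obtain most of the gain from monopoly pricing. Whether this is collusion is disputed. High prices can be sustained by rewards and punishments, but they can also reflect a failure to optimize. To tell the two apart, one has to understand the equilibria that such algorithms could learn.

Den Boer, Meylahn and Schinkel (2022) take up this task for two prices. They find three equilibria: All Defect, Grim Trigger and Win-Stay-Lose-Shift. Enumeration soon becomes impossible, since $m$ prices give $m^{2m^2}$ strategy pairs, and they leave open how many equilibria larger price sets have and how these should be classified. They also show that short-run gains depend on a price set placed above the competitive level, and they argue that an algorithm that both colludes and performs well probably needs a dedicated collusive module.

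In this paper we describe the equilibria when there are many prices. We consider strict equilibria of a differentiated duopoly with patient firms, rare exploration, and a price set that starts at marginal cost. As the folk theorem suggests, every price pair that gives both firms more than their minmax profit can be approximately sustained. Theorem 1 shows that this can be done in $m^{m^2}e^{-O(m^2)}$ ways.

Our main result is that almost all of this indeterminacy disappears once equilibria are counted. Call an equilibrium *forgiving* if average discounted profit hardly depends on the starting state. Theorem 2 shows that all but a fraction $e^{-cm^2}$ of the forgiving equilibria are nearly Pareto efficient for the firms. This holds even if most feasible prices lie below the competitive level. The reason is that firms with more to lose are deterred by more punishments, and a punishment can be chosen separately in each of about $m^2$ states.

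The count has consequences for learning. Suppose that a firm keeps its strategy as long as it passes a best-response test and a forgiveness test, and otherwise draws a new one at random. This rule has no collusive module and never compares the profits of different equilibria. Theorem 3 shows that it nevertheless ends in a nearly efficient cartel with probability tending to one, though only after an astronomical time. Our results are asymptotic, and they do not say that the algorithm of Calvano et al. converges to an equilibrium.

Other papers analyze these equilibria for two actions (Usui and Ueda, 2021; Meylahn and Janssen, 2022) or three (Meylahn, 2023). Bertrand et al. (2025) prove that cooperation is learned with two actions, a shared Q-table and optimistic initial values. Askenazi-Golan et al. (2024) obtain a folk theorem for local convergence, and Wang and Wu (2026) study how learning selects among equilibria. Efficiency has been derived from perturbed types (Aumann and Sorin, 1989), evolutionary stability (Fudenberg and Maskin, 1990), observable algorithms (Salcedo, 2015), and learning rules that favor high payoffs (Pradelski and Young, 2012). We are not aware of an earlier derivation from counting alone. Berg and Weigt (1999) study typical equilibria, but in random one-shot games.

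Our construction borrows stick-and-carrot punishments from Abreu (1986). It also uses small price differences to record the position on a path, as in the one-memory folk theorem of Barlo, Carmona and Sabourian (2009). The matching structure in Section 3.1 resembles the one found for automata by Abreu and Rubinstein (1988).

Section 2 describes the model. Section 3 counts the equilibria and Section 4 turns to learning. Section 5 concludes. The proofs are in the appendix.

## 2 Model and equilibria

### 2.1 Market environment

Two firms set prices in every period. We index the price of firm 1 by $x\in[0,1]$ and that of firm 2 by $y\in[0,1]$, where $0$ stands for marginal cost. Expected profits are given by a continuous function $\pi=(\pi_1,\pi_2):[0,1]^2\to[0,1]^2$. We assume throughout that:

- there is no profit at cost: $\pi_1(0,y)=\pi_2(x,0)=0$;
- the products are substitutes: $\pi_1(x,y)>\pi_1(x,0)$ and $\pi_2(x,y)>\pi_2(0,y)$ for $x,y>0$;
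- the products are differentiated: the minmax profits $\underline\pi_1:=\max_x\pi_1(x,0)$ and $\underline\pi_2:=\max_y\pi_2(0,y)$ are positive.

Inequalities between vectors, including strict ones, hold in both coordinates. The pair $z$ of maximizers in the third assumption satisfies $\pi(z)>\underline\pi$. The market is *symmetric* if $\pi_2(x,y)=\pi_1(y,x)$, and we then write $\pi^M:=\max_p\pi_1(p,p)$.

The feasible price set is
$$\mathcal A:=\{k/(m+1):k=1,\dots,m\}.$$
The assumptions hold for logit demand with the price set in equation (6) of den Boer, Meylahn and Schinkel (2022), which starts at cost and is centered at the Nash price. Since $x$ is only an index, uneven grids are also covered. For example, 99 percent of the prices may lie in the range used by Calvano et al., provided that the remainder extends down to cost.

### 2.2 Strategy-equilibria

The state $s\in\mathcal A^2$ is last period's price pair, and a strategy is a map $\sigma_i:\mathcal A^2\to\mathcal A$. Suppose that firm 2 follows $\sigma_2$ with probability $1-\epsilon$ and otherwise prices uniformly at random. With discount factor $\delta\in(0,1)$, the Bellman equations of firm 1 are
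$$Q_1(x,y)=(1-\epsilon)\{\pi_1(x,y)+\delta V_1(x,y)\}+\frac{\epsilon}{m}\sum_{y'\in\mathcal A}\{\pi_1(x,y')+\delta V_1(x,y')\},\tag{1}$$
$$V_1(s)=\max_{x\in\mathcal A}Q_1(x,\sigma_2(s)).\tag{2}$$
We call $\sigma_1$ a *strict best response* if $\sigma_1(s)$ is the unique maximizer in (2) for every $s$. The definitions for firm 2 are analogous.

By an *equilibrium* we always mean a pair of mutual strict best responses. These are the $(\delta,\epsilon)$-strategy-equilibria of den Boer, Meylahn and Schinkel in which the optimal prices are unique, as the convergence criterion of Calvano et al. also requires. For $\epsilon=0$ they are subgame perfect. An equilibrium is *symmetric* if $\sigma_2(x,y)=\sigma_1(y,x)$.

Our theorems concern fine grids, patient firms and rare exploration:
$$m\ge 1/c,\qquad 1-\delta\le c,\qquad 0\le\epsilon\le c(1-\delta),\tag{3}$$
for a small constant $c>0$ that may depend on the market. No relation between $m$ and $\delta$ is needed.

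### 2.3 Performance metric

We measure performance by average discounted profit $(1-\delta)V_i(s)$, and write
$$\bar g_i:=(1-\delta)\max_s V_i(s).$$
For $\eta>0$, an equilibrium is

- *$\eta$-forgiving* if $(1-\delta)V_i(s)\ge\bar g_i-\eta$ for both firms and all states;
- *$\eta$-efficient* if no $z\in[0,1]^2$ has $\pi_i(z)\ge\bar g_i+\eta$ for both firms.

If an equilibrium has both properties, then no price pair raises both firms' average profit by $2\eta$, whatever the starting state. For small $\eta$, $\epsilon=0$ and $\delta$ close to one, All Defect and Win-Stay-Lose-Shift are forgiving and Grim Trigger is not. Forgiveness says nothing about the level of profit.

## 3 Number and nature of the equilibria

### 3.1 Equilibria are abundant

By (2), the best price depends on the state only through the rival's prescribed price. In equilibrium, each firm's price therefore determines the other's. If we picture $\mathcal A^2$ as a table with rows $x$ and columns $y$, the prescribed price pairs form a *matching*: at most one cell in each row and column. The remaining cells are reached only through deviation or exploration. When $\epsilon=0$, each of them may be followed by any cell of the matching that is a sufficient punishment.

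This freedom is considerable. Take the baseline market of Calvano et al., with $m=15$, $\delta=0.95$ and $\epsilon=0$. Let the matching consist of a carrot, in which both firms charge the second-highest price, and three sticks, in which both charge one of the three lowest prices. Let these four cells be followed by the carrot, and each of the other 221 cells by any stick. A deviation gains at most $0.090$ and costs at least $0.095$ in discounted profit. This already gives $3^{221}>10^{105}$ equilibria.

**Theorem 1** *Let $z\in[0,1]^2$ satisfy $\pi(z)>\underline\pi$. There are $c>0$, $L\in\mathbb N$ and feasible price pairs $z_m\to z$ such that, under (3), at least $(cm)^{m^2}$ equilibria prescribe prices that reach $z_m$ from every state within $L$ periods and stay there. The total number of equilibria is at most $m^{m^2}$.*

Up to a factor $e^{O(m^2)}$, the number of equilibria is thus the square root of the number of strategy pairs. At this precision all profit levels above the minmax are equally common. The differences between them lie in the remaining factor.

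### 3.2 A typical forgiving equilibrium is a cartel

**Theorem 2** *For every $\eta>0$ there is a $c>0$ such that, under (3), $\eta$-forgiving equilibria exist and*
$$\#\{\text{equilibria that are not }\eta\text{-efficient}\}\ \le\ e^{-cm^2}\cdot\#\{\eta\text{-forgiving equilibria}\}.\tag{4}$$
*If the market is symmetric, then symmetric $\eta$-forgiving equilibria exist and*
$$\#\{\text{symmetric equilibria with }\bar g_1\le\pi^M-\eta\}\ \le\ e^{-cm^2}\cdot\#\{\text{symmetric }\eta\text{-forgiving equilibria}\}.\tag{5}$$

Almost every forgiving equilibrium is therefore nearly efficient from every state. Almost every symmetric forgiving equilibrium gives both firms more than $\pi^M-2\eta$ from every state. The left side of (4) also includes unforgiving equilibria, but for those the conclusion concerns only each firm's best state.

Consider the baseline logit market with the price set centered at the Nash price. Den Boer, Meylahn and Schinkel report that uniformly random *prices* earn 22 percent less than the Nash profit there. Under (3), a uniformly random *symmetric forgiving equilibrium* on the same price range earns nearly the monopoly profit with overwhelming probability.

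The proof has three steps. First, the incentive constraints limit the number of punishments available in each state. This bounds the number of equilibria with profits at most $g$ by a product $Z(g)$ over states, up to lower-order terms.

Second, raising an inefficient $g$ multiplies $Z(g)$ by a factor exponential in $m^2$. Weak growth is immediate, but strict growth is not, since the punishments may be so far apart that a little more profit makes no new one sufficient. We spend the extra profit on shifting all prices slightly upward. This frees a block of prices near cost, which can take over the roles of any prices we choose. Deviations gain little against such prices, so their punishments can be brought closer together.

Third, at a slightly higher profit level we construct nearly $Z(g)$ equilibria, all of them forgiving.

## 4 Which equilibria are learned

### 4.1 Blind search colludes, but slowly

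Fix $\eta>0$. Say that firm $i$ is *content* if its strategy is a strict best response and $(1-\delta)(\max V_i-\min V_i)\le\eta$. In each round, a content firm keeps its strategy and a discontent firm independently draws a new one, uniformly at random. The process stops when both are content.

We call this the *restart process*. Apart from the forgiveness test, it is a simple form of the random search in Foster and Young (2006) and Yongacoglu, Arslan and Yüksel (2023). Those papers establish convergence to approximate equilibrium. Here we identify which equilibria are found.

**Theorem 3** *For every $\eta>0$ there is a $c>0$ such that the following holds under (3), from any initial pair at which some firm is discontent.*

1. *The restart process stops almost surely. The law of its final pair is within total variation distance $e^{-m^2}$ of the uniform law on $\eta$-forgiving equilibria.*
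2. *The final pair is $\eta$-efficient with probability at least $1-2e^{-cm^2}$.*
3. *The probability of stopping within $T$ rounds is at most $Tm^{-m^2}$.*

For $\epsilon>0$ the tests can be carried out by Q-learning. While strategies are held fixed, each firm faces a finite Markov decision problem in which every state and price recurs. Q-learning with step size $1/n$ at the $n$th update of an entry then converges almost surely to $Q_1(x,\sigma_2(s))$, also under bounded independent demand noise (Watkins and Dayan, 1992). There are finitely many strategy pairs, so a small tolerance and long enough rounds make the total probability of ever failing a test as small as desired. This implementation needs common rounds, and its tolerance and round lengths depend on the market and the grid.

### 4.2 Best responses can lead to competition

Typical equilibria need not attract other learning rules. Batch versions of Q-learning approximate a process in which firms switch to best responses (Arslan and Yüksel, 2017), and this process can behave very differently.

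**Proposition 1** *Let $\epsilon=0$, and suppose that the one-shot best replies on $[0,1]$ are single-valued contractions. Each firm selects at most $m/(\log m)^2$ prices and assigns one of them to each state, independently and uniformly. Each firm then switches to a best response infinitely often, breaking ties toward the lowest price. For every $\eta>0$, with probability tending to one as $m\to\infty$, uniformly in $\delta$, all prescribed prices eventually lie within $\eta$ of the one-shot Nash prices.*

Logit demand satisfies the contraction condition.

## 5 Concluding remarks

For patient duopolists on a fine grid starting at cost, a nearly efficient cartel is the typical forgiving equilibrium. An algorithm therefore needs no instruction to seek high joint profit in order to end up in one. A search that is indifferent among these equilibria suffices. That search is far too slow to matter in practice, which supports the emphasis that den Boer, Meylahn and Schinkel place on the time scale of collusion.

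Three questions remain open. Our constants are too weak for Theorem 2 to say anything about $m=15$ and $\delta=0.95$. The proof uses prices near cost, so it does not cover the unmodified price range of Calvano et al. Finally, if unforgiving equilibria are included in the count, we do not know whether a typical equilibrium is efficient from most states.

## References

Abreu, D. 1986. "Extremal equilibria of oligopolistic supergames." *Journal of Economic Theory*, 39: 191–225.

Abreu, D., and A. Rubinstein. 1988. "The structure of Nash equilibrium in repeated games with finite automata." *Econometrica*, 56: 1259–1281.

Arslan, G., and S. Yüksel. 2017. "Decentralized Q-learning for stochastic teams and games." *IEEE Transactions on Automatic Control*, 62: 1545–1558.

Askenazi-Golan, G., et al. 2024. "Reinforcement learning, collusion, and the folk theorem." Working paper.

Aumann, R. J., and S. Sorin. 1989. "Cooperation and bounded recall." *Games and Economic Behavior*, 1: 5–39.

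Barlo, M., G. Carmona, and H. Sabourian. 2009. "Repeated games with one-memory." *Journal of Economic Theory*, 144: 312–336.

Berg, J., and M. Weigt. 1999. "Entropy and typical properties of Nash equilibria in two-player games." *Europhysics Letters*, 48: 129–135.

Bertrand, Q., J. A. Duque, E. Calvano, and G. Gidel. 2025. "Self-play Q-learners can provably collude in the iterated prisoner's dilemma." *ICML*, PMLR 267.

Buck, R. C. 1943. "Partition of space." *American Mathematical Monthly*, 50: 541–544.

Calvano, E., G. Calzolari, V. Denicolò, and S. Pastorello. 2020. "Artificial intelligence, algorithmic pricing, and collusion." *American Economic Review*, 110: 3267–3297.

den Boer, A. V., J. M. Meylahn, and M. P. Schinkel. 2022. "Artificial collusion: Examining supracompetitive pricing by Q-learning algorithms." Tinbergen Institute Discussion Paper 2022-067/VII.

Foster, D. P., and H. P. Young. 2006. "Regret testing: Learning to play Nash equilibrium without knowing you have an opponent." *Theoretical Economics*, 1: 341–367.

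Fudenberg, D., and E. Maskin. 1990. "Evolution and cooperation in noisy repeated games." *American Economic Review*, 80: 274–279.

Meylahn, J. M. 2023. "Does an intermediate price facilitate algorithmic collusion?" Working paper.

Meylahn, J. M., and L. Janssen. 2022. "Limiting dynamics for Q-learning with memory one in symmetric two-player, two-action games." *Complexity*, 2022.

Pradelski, B. S. R., and H. P. Young. 2012. "Learning efficient Nash equilibria in distributed systems." *Games and Economic Behavior*, 75: 882–897.

Salcedo, B. 2015. "Pricing algorithms and tacit collusion." Working paper.

Usui, Y., and M. Ueda. 2021. "Symmetric equilibrium of multi-agent reinforcement learning in repeated prisoner's dilemma." arXiv:2101.11861.

Wang, H., and M. Wu. 2026. "How learning selects equilibria and when it leads to collusion." arXiv:2610.36306.

Watkins, C. J. C. H., and P. Dayan. 1992. "Q-learning." *Machine Learning*, 8: 279–292.

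Yongacoglu, B., G. Arslan, and S. Yüksel. 2023. "Satisficing paths and independent multi-agent reinforcement learning in stochastic games." arXiv:2110.04638.

# Appendix

## A Three counting lemmas

Distances are in the maximum norm, and a scalar added to a vector is added to both coordinates. For $g\in\mathbb R^2$ and $u,v:\mathcal A\to\mathbb R$, define
$$Y(x,y):=\{y'\in\mathcal A:\ u(y')\le u(y)+g_1-\pi_1(x,y)\},$$
$$X(x,y):=\{x'\in\mathcal A:\ v(x')\le v(x)+g_2-\pi_2(x,y)\},$$
$$N(s):=\min\{|X(s)|,|Y(s)|\},\qquad Z(g):=\max_{u,v}\prod_{s\in\mathcal A^2}N(s).$$
The maximum exists because the product takes finitely many values. Below, the threshold for "large $m$" never depends on $u$, $v$, $\delta$ or $\epsilon$.

### A.1 An upper bound

**Lemma 1** *For $m\ge2$, at most $(3m^4)^{2m}Z(g)$ equilibria satisfy $\bar g+\epsilon/(1-\delta)\le g$.*

*Proof.* Take such an equilibrium, and put $u(y):=\max_xQ_1(x,y)$ and $v(x):=\max_yQ_2(x,y)$. The terms in braces in (1) lie in $[0,1/(1-\delta)]$, so
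$$\pi_1(x,y)+\delta V_1(x,y)\le u(y)+\epsilon/(1-\delta).$$
By (2),
$$u(\sigma_2(x,y))=V_1(x,y)\le\delta V_1(x,y)+\bar g_1\le u(y)+g_1-\pi_1(x,y).$$
Thus $\sigma_2(s)\in Y(s)$, and likewise $\sigma_1(s)\in X(s)$, for every $s$.

By strictness, the pairs $(\sigma_1(s),\sigma_2(s))$ form a matching. A matching has at most $N(s)$ cells in $X(s)\times Y(s)$. Once the matching and the two families of sets are given, there are therefore at most $Z(g)$ equilibria.

There are at most $(m+1)^m\le m^{2m}$ matchings. The family $(Y(s))_s$ is determined by the signs of $m^3$ affine functions of $u\in\mathbb R^m$. Any $k$ affine functions on $\mathbb R^m$ have at most $\sum_{j\le m}2^j\binom kj\le(2k+1)^m$ sign patterns, by the face count for hyperplane arrangements (Buck, 1943). Each of the two families thus has at most $(3m^3)^m$ possibilities. ∎

### A.2 Strict growth below the Pareto frontier

**Lemma 2** *Suppose that $\underline\pi\le g<\pi(z)$ for some $z\in[0,1]^2$, and let $\theta>0$. There is a $b>0$ such that $Z(g+\theta)\ge e^{bm^2}Z(g)$ for large $m$.*

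*Proof.* Write $z=(x^*,y^*)$. Choose $\kappa\in(0,1)$ such that $\pi>g$ within distance $\kappa$ of $z$, and such that $\pi$ changes by at most $\theta$ over distance $\kappa$. Put $n:=\lfloor\kappa m\rfloor$, and let $u,v$ attain $Z(g)$.

*Step 1: compress one block.* At least $n$ columns lie within $\kappa$ of $y^*$. Call them *near*. Sort all columns by $u$, and cut the list into at most $2m/n$ consecutive blocks of at most $n$ columns. Some block $I$ contains at least $n^2/(2m)$ near columns.

Let $t\le t'$ be the extreme values of $u$ on $I$. Let $\psi$ be continuous, with slope zero on the possibly empty interval $[t,t'-1]$ and slope one elsewhere. Then $u':=\psi\circ u$ varies by at most one on $I$.

Hence $I$ contains at least $n^2/(2m\lceil1/g_1\rceil)$ near columns on which $u'$ varies by at most $g_1$. Split these into a lower half $S^-$ and an upper half $S^+$, according to $u$. For large $m$, both halves have at least $\beta m$ elements, where $\beta>0$ depends only on $\kappa$ and $g$.

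Put $\hat y:=0$ for $y\in I$ and $\hat y:=y$ otherwise. Treat the rows in the same way, obtaining $v'$, $\hat x$ and sets $T^\pm$, with the same $\beta$. Define
$$Y'(x,y):=\{y':u'(y')\le u'(y)+g_1-\pi_1(\hat x,\hat y)\},$$
and define $X'$ and $N'$ correspondingly.

*Step 2: nothing is lost.* Put $r:=g_1-\pi_1(x,y)$ and $r':=g_1-\pi_1(\hat x,\hat y)$. The market assumptions give $r'\ge r\ge-1$. We claim that
$$\psi(u(y)+r')\le\psi(u(y))+r'.\tag{6}$$
For $r'\ge0$ this holds because $\psi$ has slope at most one. If $r'<0$, then $y\notin I$, since $g_1\ge\underline\pi_1$. So $u(y)\le t$ or $u(y)\ge t'$. In both cases $\psi$ has slope one on $[u(y)-1,u(y)]$, and (6) is an equality.

As $\psi$ is nondecreasing, (6) gives $Y(s)\subseteq Y'(s)$. Likewise $X(s)\subseteq X'(s)$.

*Step 3: many states gain.* Let $s=(x,y)\in T^-\times S^-$. Then $s$ is within $\kappa$ of $z$, so $r<0$ and $Y(s)$ is disjoint from $S^+$. But $r'=g_1$, so $Y'(s)$ contains $S^+$. The same holds for $X(s)$, $X'(s)$ and $T^+$. Hence $N'(s)\ge N(s)+\beta m\ge(1+\beta)N(s)$, and
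$$\prod_sN'(s)\ge(1+\beta)^{\beta^2m^2}Z(g).$$

*Step 4: return to the grid.* Let $\lambda$ be a permutation of $\mathcal A$ that sends $I$ to the $|I|$ lowest prices and is increasing on $\mathcal A\setminus I$. Then $|\lambda(y)-\hat y|\le\kappa$ for all $y$. Let $\mu$ be the corresponding permutation of the rows. It follows that
$$g+\theta-\pi(\mu(x),\lambda(y))\ge g-\pi(\hat x,\hat y).$$
The sets defined by $g+\theta$, $u'\circ\lambda^{-1}$ and $v'\circ\mu^{-1}$ at the cell $(\mu(x),\lambda(y))$ therefore contain $\lambda(Y'(x,y))$ and $\mu(X'(x,y))$. Thus $Z(g+\theta)\ge\prod_sN'(s)$, and we may take $b=\beta^2\log(1+\beta)$. ∎

### A.3 A lower bound

**Lemma 3** *Suppose that $\underline\pi\le g<\pi(z)$, and let $\iota>0$. There are $c>0$, $L\in\mathbb N$ and cells $z_m\to z$ such that, under (3), at least*
$$\max\{e^{-\iota m^2}Z(g),\ (cm)^{m^2}\}$$
*equilibria have the following two properties. The prescribed prices reach $z_m$ from every state within $L$ periods and stay there. Each $V_i$ varies by at most $L+1$.*

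*Proof.* Put $g^*:=\pi(z)$ and $\theta:=\min_i(g_i^*-g_i)/10\le1/10$. Choose $\zeta\in(0,1/2)$ so small that $\pi$ changes by at most $\theta$ over distance $\zeta$, and
$$(1+4\zeta)^{-1}(\zeta/2)^{3\zeta}\ge e^{-\iota/2}.\tag{7}$$
Let $u,v$ attain $Z(g)$, with associated $X,Y,N$. We construct strategy pairs as maps $f=(\sigma_1,\sigma_2):\mathcal A^2\to\mathcal A^2$.

*Step 1: bound the range of $u$ and $v$.* Put $n:=\lceil\zeta^2m\rceil$ and $H:=2/\zeta^2$. For $1\le j\le m/n$, let $t_j$ be the $(jn)$th smallest value of $u$, counted with multiplicity. Let $\psi(t)$ be the Lebesgue measure of
$$(-\infty,t]\cap\bigcup_j[t_j-1,t_j+1].$$
Then $\tilde u:=\psi\circ u$ takes values in $[0,H]$. Define $\tilde v$ likewise, and let $\tilde Y,\tilde X$ be the sets associated with $g,\tilde u,\tilde v$. We claim that
$$|\tilde Y(s)|\ge|Y(s)|-n,\qquad|\tilde X(s)|\ge|X(s)|-n.\tag{8}$$

To see this, let $s=(x,y)$, $r:=g_1-\pi_1(s)\in[-1,1]$ and $j:=\lfloor|Y(s)|/n\rfloor$. The case $j=0$ is trivial. Otherwise $t_j\le u(y)+r$, so $\tilde u(y)\ge\psi(t_j-r)=\psi(t_j)-r$. Hence $\tilde Y(s)$ contains all columns with $u\le t_j$, and there are at least $jn$ of these. The argument for rows is the same.

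*Step 2: choose routes to $z$.* A *route* is a finite sequence of points $q_j\in[0,1]^2$. Its *height* is $\sum_j(\pi(q_j)-g^*)$.

Choose an integer $K$ with $K\underline\pi_i\ge H+2$ for both $i$, and put $o:=(1,1)-2Kg^*$. Consider the routes made of $K$ copies of some $(x,0)$ and $K$ copies of some $(0,y)$. By the intermediate value theorem, their heights cover the box $o+[-1,H+1]^2$. Select finitely many of them such that each point of the box is within $\theta$ of a selected height. Call these routes *ordinary*. Add one *deep* route of $K'$ copies of $(0,0)$, where $K'g_i^*\ge2K+2$ for both $i$.

Replace $z$ by a nearby cell $z_m$, and each term of each route by a nearby cell, using no row or column twice. The number $R$ of these cells does not depend on $m$, so they can be chosen to converge to the points they replace. Let $f$ fix $z_m$, move one step along each route, and send the last cell of each route to $z_m$. Wherever the iterates of $f$ have been defined, put
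$$h(s):=\sum_{t\ge0}\big(\pi(f^t(s))-\pi(z_m)\big).$$
For large $m$, $\pi(z_m)$ is within $\theta/2$ of $g^*$, and $h$ at each route cell is within $\theta/2$ of the height of the remaining route.

*Step 3: complete the matching.* The *bottom cells* are the cells $(p,p)$ with $p\le\zeta$ whose row and column are still unused. For large $m$, their number $B$ satisfies $B\ge\zeta m/2$ and $B+R\le3\zeta m/2$. Let $f$ send them to the start of the deep route. On bottom cells, $h$ is then within $2\theta$ of $-(K'+1)g^*$.

Sort the remaining rows by $\tilde v$ and the remaining columns by $\tilde u$, and match them in order. Call the resulting cells *bulk cells*. For a bulk cell $e=(x,y)$, the point
$$o+(\tilde u(y),\tilde v(x))+g^*-\pi(e)$$
lies in the box of Step 2. Let $f(e)$ be the start of an ordinary route whose height is within $\theta$ of this point. Then
$$\|h(e)-o-(\tilde u(y),\tilde v(x))\|\le2\theta.\tag{9}$$
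The cells chosen so far form a set $E$ with exactly one cell $e_y$ in column $y$ and one cell $e^x$ in row $x$.

*Step 4: count the punishments.* For $s=(x,y)\notin E$, call $e\in E$ *admissible* if
$$\begin{aligned}\pi_1(s)-\pi_1(z_m)+h_1(e)&\le h_1(e_y)-\theta,\\ \pi_2(s)-\pi_2(z_m)+h_2(e)&\le h_2(e^x)-\theta.\end{aligned}\tag{10}$$
We identify two kinds of admissible cells. In each case we check the first inequality, the second being analogous.

Every bottom cell $e$ is admissible. If $e_y$ is a bottom cell or lies on the deep route, then $y\le\zeta$ for large $m$. Hence $\pi_1(s)\le g_1+\theta\le\pi_1(z_m)-8\theta$, while $h_1(e)\le h_1(e_y)+4\theta$. In all other cases $h_1(e_y)\ge-2K-\theta$, and the left side of (10) is at most $1-(2K+2)+2\theta\le-2K-2\theta$.

If $e_y$ and $e^x$ are bulk cells, then every bulk cell $e\in\tilde X(s)\times\tilde Y(s)$ is also admissible. Indeed, (9) gives $h_1(e)-h_1(e_y)\le g_1-\pi_1(s)+4\theta$, and $g_1\le\pi_1(z_m)-9\theta$. The sets $\tilde X(s)$ and $\tilde Y(s)$ cut out initial segments of the two sorted lists of Step 3. By (8), there are therefore at least $N(s)-n-B-R$ such bulk cells.

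Let $A(s)$ be the number of admissible cells. We always have $A(s)\ge B\ge(\zeta/2)N(s)$. If $e_y$ and $e^x$ are bulk cells, we also have $A(s)\ge N(s)-n-R$. Since $n+R\le4\zeta B$ for large $m$, this gives $A(s)\ge N(s)/(1+4\zeta)$. There are at most $3\zeta m^2$ states for which $e_y$ or $e^x$ is not a bulk cell, and $E$ has $m$ cells. By (7), for large $m$,
$$\prod_{s\notin E}A(s)\ge m^{-m}e^{-\iota m^2/2}Z(g)\ge e^{-\iota m^2}Z(g).$$
The product is also at least $B^{m^2-m}\ge(\zeta m/4)^{m^2}$ for large $m$.

*Step 5: every admissible choice is an equilibrium.* For each $s\notin E$, let $f(s)$ be any admissible cell. With $L:=K'+2$, we have $f^t(s)=z_m$ for all $s$ and all $t\ge L$. Put
$$W(s):=\sum_{t\ge0}\delta^t\pi_1(f^t(s)).$$
Then $W$ varies by at most $L$, and $W(s)-\pi_1(z_m)/(1-\delta)$ is within $L^2(1-\delta)/2$ of $h_1(s)$. With $e=f(s)$, the first left side in (10) equals $h_1(s)$. Hence every $s\ne e_y$ in column $y$ satisfies
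$$W(s)\le W(e_y)-\theta+L^2(1-\delta).\tag{11}$$

Take $c\le\zeta/4$ so small that $(L^2+2L)c<\theta$ and that $m\ge1/c$ is large enough for the preceding steps. By (11), the functions $Q_1=W$ and $V_1=W\circ f$ solve (1)–(2) when $\epsilon=0$.

For $\epsilon>0$, substituting $W\circ f$ into the right side of (1) gives a function within $\epsilon L$ of $W$. The Bellman operator is a $\delta$-contraction, so
$$\|V_1-W\circ f\|\le\frac{\epsilon L}{1-\delta}\le cL,\qquad\|Q_1-W\|\le\epsilon L+\frac{\delta\epsilon L}{1-\delta}\le cL.$$
By (11), $e_y$ is still the unique maximizer of $Q_1$ in column $y$. Since $f$ takes its values in $E$, $\sigma_1$ is a strict best response. Moreover, $V_1$ varies by at most $L+2cL\le L+1$. The same argument applies to firm 2. ∎

## B Proofs of Theorems 1 and 2

*Theorem 1.* Apply Lemma 3 with $g=\underline\pi$. For the upper bound, note that each of the $m^{m^2}$ strategies of firm 2 has at most one strict best response. ∎

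*Theorem 2, inequality (4).* Let $F$ be the number of $\eta$-forgiving equilibria. The equilibria of Lemma 3 are $\eta$-forgiving once $c(L+1)\le\eta$. Since some $z$ has $\pi(z)>\underline\pi$, there is a fixed $c_0>0$ such that
$$F\ge(c_0m)^{m^2}\tag{12}$$
under (3), for all sufficiently small $c$.

Put $\theta:=\eta/5$. Choose a finite set $\mathcal Z\subset[0,1]^2$ such that every value of $\pi$ is within $\theta$ of $\pi(z)$ for some $z\in\mathcal Z$. Write $g^z:=\pi(z)-2\theta$.

An equilibrium that is not $\eta$-efficient satisfies $\bar g+2\theta\le g^z$ for some $z\in\mathcal Z$. Each firm can always charge the feasible price closest to the one that attains $\underline\pi_i$, so $\bar g\ge\underline\pi-\theta$ for large $m$. We therefore only need to consider those $z$ with $g^z\ge\underline\pi$.

Fix such a $z$, and take $c\le2\theta$. Apply Lemmas 1 and 2 at $g^z$, and then Lemma 3 at $g^z+\theta<\pi(z)$ with $\iota=b/2$. The number of equilibria with $\bar g+2\theta\le g^z$ is at most
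$$(3m^4)^{2m}Z(g^z)\le(3m^4)^{2m}e^{-bm^2}Z(g^z+\theta)\le(3m^4)^{2m}e^{-bm^2/2}F.$$
The prefactor is $e^{O(m\log m)}$. Summing over the finitely many $z$ and decreasing $c$ gives (4).

*Theorem 2, inequality (5).* Take $z=(p^M,p^M)$ with $\pi_1(z)=\pi^M$, and note that $\pi^M>\underline\pi_1$. For $g_1=g_2$, let $Z^{\rm sym}(g)$ be the maximum defining $Z(g)$, restricted to $u=v$. In that case $X(x,y)=Y(y,x)$, so $N$ is symmetric. The three lemmas adapt as follows.

In Lemma 1, a symmetric equilibrium has $u=v$ and is determined by its prices in the states with $x\le y$. Since
$$\Big(\prod_{x\le y}N(x,y)\Big)^2\le m^m\prod_sN(s),$$
the bound becomes $(3m^4)^{2m}m^{m/2}Z^{\rm sym}(g)^{1/2}$.

In Lemma 2, make identical choices for rows and columns. This preserves $u=v$, so the lemma holds for $Z^{\rm sym}$.

In Lemma 3, let each ordinary route consist of $2K$ copies of a diagonal point $(p,p)$. As $\pi_1(p,p)$ takes all values in $[0,\pi^M]$, the heights of these routes cover the diagonal of the box in Step 2. Choose $z_m$ and all route cells on the diagonal, and sort rows and columns identically. Then $E$ is the diagonal, and Step 3 only requires heights on the diagonal of the box. A cell is admissible for $(x,y)$ exactly when it is admissible for $(y,x)$. Choosing $f(x,y)=f(y,x)$ gives
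$$\Big(\prod_{s\notin E}A(s)\Big)^{1/2}\ge\max\{1,\ e^{-\iota m^2/2}Z^{\rm sym}(g)^{1/2}\}$$
symmetric $\eta$-forgiving equilibria.

A symmetric equilibrium with $\bar g_1\le\pi^M-\eta$ satisfies $\bar g+2\theta\le g^z$. The chain of inequalities used for (4) now bounds the ratio of the two counts in (5) by $e^{O(m\log m)-bm^2/4}$. ∎

## C Proof of Theorem 3

Put $M:=m^{m^2}$ and $\rho:=m^{-2m}$. We first show that any fixed $\sigma_1$ fails to be a strict best response to a uniformly drawn $\sigma_2$ with probability at least $\rho$.

If $\sigma_1$ differs in two states, it fails whenever $\sigma_2$ agrees in those states. This has probability $1/m$.

Suppose instead that $\sigma_1$ is a constant $x$. There is a fixed $a>0$ such that, for large $m$, some cell $(x',y')$ with $x'\ne x$ has $\pi_1(x',y')\ge\underline\pi_1+2a$. With probability $\rho$, the strategy $\sigma_2$ prescribes the lowest price throughout row $x$ and the price $y'$ throughout row $x'$. For large $m$, always charging $x$ then yields an average discounted profit of at most $\underline\pi_1+a+(1-\delta)+\epsilon$. Always charging $x'$ yields at least $\underline\pi_1+2a-(1-\delta)-\epsilon$. For $c<a/4$, the constant $x$ is not optimal. The same argument applies to firm 2.

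Among the first $T$ rounds, let $D_T$ be the expected number in which both firms draw, and $S_T$ the expected number in which exactly one draws. A round of the first kind stops the process with probability $F/M^2$, so $D_T\le M^2/F$.

Rounds of the second kind come in spells during which the same firm stays content. A spell begins either in the first round or immediately after that firm has drawn a strict best response. Any one draw achieves this with probability at most $1/M$. By the first part of the proof, each spell has conditional expected length at most $1/\rho$. Therefore
$$S_T\le\frac1\rho\Big(1+\frac{2(D_T+S_T)}{M}\Big).$$
For large $m$ we have $\rho M\ge4$, and $F\le M$ by Theorem 1. Hence
$$S_T\le\frac2\rho+\frac{4M}{\rho F}\le\frac{6M}{\rho F}.$$
Both bounds are uniform in $T$, so the process stops almost surely.

In every round some firm draws, and stopping requires that it draws a strict best response. Each round thus stops the process with conditional probability at most $1/M$. This proves part 3.

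It also shows that the process stops in a round with a single draw with probability at most $6/(\rho F)$. By (12), this is at most $e^{-m^2}$ for large $m$. The probability of stopping in a round with two draws, at a given $\eta$-forgiving equilibrium, is $\lim_TD_T/M^2$, which is the same for all of them. This proves part 1. Part 2 follows from part 1 and (4). ∎

## D Proof of Proposition 1

Let $\mathrm{br}_1,\mathrm{br}_2$ be the one-shot best replies, $q<1$ a common Lipschitz constant, and $(x^N,y^N)$ the Nash pair. By compactness and uniqueness of best replies, there is a $\kappa\in(0,1)$ with the following property. If $|x'-\mathrm{br}_1(y)|\le\kappa$ and $\pi_1(x,y)\ge\pi_1(x',y)$, then $|x-\mathrm{br}_1(y)|\le(1-q)\eta/2$. Choose $\kappa$ so that the same holds for firm 2.

Call a strategy *spread* if each price in its range occurs in every stretch of $\lfloor\kappa m\rfloor$ consecutive cells of every row and column. An initial strategy fails to be spread with probability at most
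$$2m^3\big(1-(\log m)^2/m\big)^{\lfloor\kappa m\rfloor}\to0.$$
By (2) and the tie-breaking rule, a best response is a function of the rival's prescribed price. A best response to a spread strategy is therefore spread. With probability tending to one, all strategies ever used are spread.

Let $\sigma_2$ be spread. Since $V_1(s)$ depends only on $\sigma_2(s)$, every column $y$ contains a cell $(x',y)$ with $|x'-\mathrm{br}_1(y)|\le\kappa$ at which $V_1$ attains its global maximum. Any maximizer $x$ of $\pi_1(x,y)+\delta V_1(x,y)$ then has $\pi_1(x,y)\ge\pi_1(x',y)$, so
$$|x-x^N|\le q|y-y^N|+(1-q)\eta/2.$$
The analogous bound holds for firm 2.

Let $d$ be the limit superior, over rounds, of the largest distance between a prescribed price and that firm's Nash price. Both firms update infinitely often, so $d\le qd+(1-q)\eta/2$. Hence $d\le\eta/2$. ∎
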